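\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rot}{\mathsf{R}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\ctrl}{\mathrm{c}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Local Inversion for Shallow Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kordonowy and Watkins~\cite{kw} use local inversion to properly learn circuits of known layout under three hypotheses: good forward lightcone structure, signal propagation to a witness for each gate, and two-qubit gates from a well-spaced list. We keep the first two and study the worst-case query cost of relaxing the third. Signals are required on every computational-basis background, which is stronger than their assumption. For continuous two-qubit gates, at logarithmic depth and inverse-polynomial signal, recovering the gates up to single-qubit unitaries takes $n^{\Theta(\log n)}$ queries. The quasi-polynomial cost of local inversion is therefore unavoidable under these hypotheses. Even improper learning to constant diamond error takes $n^{\Omega(\log n/\log\log n)}$ queries. Once three-qubit gates are allowed, learning at depth $O(\log n)$ takes $2^{\Omega(n)}$ queries, despite pairwise-distinct lightcones, constant signal, and a well-spaced list of six gates. The bounds for improper learning come from explicit compilations that give an arbitrary circuit all the required witnesses while revealing little or nothing about it.
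\end{abstract}

\section{Introduction}

A shallow quantum circuit leaves traces of its wiring in the process it generates, since some inputs cannot affect some outputs. A learner who knows the wiring can turn these constraints into tests of individual gates. If undoing one gate ought to disconnect an input from an output, then any surviving influence shows that the gate was undone incorrectly. It is natural to ask whether a circuit must be easy to learn whenever every gate has such a test.

Some assumption is needed. Huang et al.~\cite{huang} learn constant-depth circuits efficiently, but observe that logarithmic depth suffices to implement a search oracle, and hence to force exponentially many queries. Fefferman, Ghosh, and Zhan~\cite{fgz} avoid this obstruction for random brickwork circuits with discretized gates, which they learn by inverting one gate at a time. Arunachalam, Huang, and Sinha~\cite{ahs} recover random brickwork circuits over a known random gate list from copies of the output state alone.

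Kordonowy and Watkins~\cite{kw} extract deterministic conditions from the local-inversion method. Each gate needs a \emph{witness}, an output reached by one of its outgoing wires and not the other. That wire must deliver a signal of strength at least $L$ to the witness. Finally, the gates must act on two qubits and come from a well-spaced finite list. Under these conditions they obtain exact proper learning with a query cost polynomial in the circuit size, the list size, the inverse spacing, and $1/L$.

They leave three extensions open~\cite[Section~4.2]{kw}. For continuous gate families, accumulated errors lead to a quasi-polynomial cost, and they ask whether this is inherent in local inversion. For larger gates, they introduce pairwise-distinct lightcones and prove a depth threshold for this property in random layouts, but no learning guarantee. For removal from the back of the circuit, their argument needs queries to the inverse. We address how much witnesses and signal propagation can guarantee in each of these settings.

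\subsection*{Overview of present work and results}

We call a circuit \emph{$L$-witnessed} if every pair of wires leaving a gate has a witness with signal at least $L$, on every computational-basis background (Definition~\ref{def:witnessed}). All our results concern the worst case over such circuits, with the layout and witnesses given to the learner.

For arbitrary two-qubit gates and depth $D$, we show that $(n/L)^{O(D)}$ queries suffice for proper learning to constant error (Theorem~\ref{thm:upper}). We then construct two $L$-witnessed circuits whose unitaries agree to within $(2L)^{\lfloor D/3\rfloor}$, although the last gate is the identity in one and strongly entangling in the other. Successful local inversion identifies each gate up to single-qubit unitaries, so it must distinguish this pair (Theorem~\ref{thm:recovery}). A learner might hope to do better by never identifying the gates. Theorem~\ref{thm:continuous} shows that, at logarithmic depth and inverse-polynomial signal, this saves at most a factor $O(\log\log n)$ in the exponent.

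With three-qubit gates, even a fixed well-spaced list and a constant signal leave the problem exponentially hard (Theorem~\ref{thm:three}). The table gives the query complexity on the hardest layouts of depth $O(\log n)$, at constant error.

\begin{center}
\begin{tabular}{llll}
\hline
Gates & Signal & Task & Queries\\
\hline
two-qubit, fixed well-spaced list & $1/\mathrm{poly}(n)$ & learning & $\mathrm{poly}(n)$ \cite{kw}\\
two-qubit, continuous & $1/\mathrm{poly}(n)$ & gate recovery & $n^{\Theta(\log n)}$\\
two-qubit, continuous & $1/\mathrm{poly}(n)$ & learning & $n^{\Omega(\log n/\log\log n)}$, $n^{O(\log n)}$\\
up to three-qubit, fixed well-spaced list & $1/3$ & learning & $2^{\Omega(n)}$\\
\hline
\end{tabular}
\end{center}

The remaining extension has no such obstruction. With basis-background signals and a two-qubit list that is well-spaced together with its inverses, layouts cleared from both ends are learnable with polynomially many queries and no inverse access (Proposition~\ref{prop:backward}). Our upper bounds count queries only. Our lower bounds use constructed layouts and gates, and say nothing about Haar-random circuits.

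\subsection*{Connections to search and quantum control}

The closest earlier lower bounds embed unstructured search in a small circuit~\cite{huang,zhao}, using the hybrid argument of Bennett et al.~\cite{bbbv}. They impose no lightcone or signal condition. For two-qubit gates they cannot carry over unchanged, since that would contradict our upper bound. The new step is to supply every gate with a witness without exposing the marked item. We use the search circuit of Nie, Zi, and Sun~\cite{nie}, which needs no clean ancillas. This matters because the learner controls every input.

Our gadgets draw on familiar ideas from quantum control. Entangling two qubits through noncommuting couplings to a shared bus is standard~\cite{sm}, as is cancelling errors order by order with composite pulses~\cite{bhc}. The Euler-angle identity in our cascade is of the kind used to compress free-fermion circuits~\cite{kokcu}. Here the cancellation must also respect a causal constraint, because each witness has to leave the circuit before the other wire can reach it. Our upper bounds combine a stability estimate, obtained by removing layers as in~\cite{fgz,kw}, with the covering-net method of Zhao et al.~\cite{zhao}.

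\subsection*{Paper organization}

Section~\ref{sec:prelim} sets out the promise and the learning tasks. Sections~\ref{sec:continuous} and~\ref{sec:three} prove the lower bounds for continuous and three-qubit gates. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:discussion} discusses what remains open. The appendices prove three auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}

We follow the circuit terminology of~\cite{kw}. A layout specifies the wiring and the support $\partial G$ of each gate $G$. Its depth is the largest number of gates on a directed path. An input \emph{reaches} an output if a directed path joins them. We write $U_C$ for the unitary of a circuit $C$, or simply $C$ within operator expressions. Operator products act from right to left.

We use the operator norm $\norm{\cdot}$ and the normalized Frobenius norm $\norm{A}_2^2=\operatorname{Tr}(A^\dagger A)/\operatorname{Tr}I$. The diamond distance between unitary channels satisfies $d_\diamond(U,U')\le2\norm{U-U'}$ and is at most $2$. For gates of equal arity, $d_\otimes(G,G')$ is the minimum of $d_\diamond(G,(u\otimes v)G')$ over unitaries $u,v$ on the two sides of any nontrivial bipartition. A finite list is \emph{$\epsilon$-spaced} if $d_\otimes\ge\epsilon$ for distinct members of equal arity, and \emph{well-spaced} if this holds for some $\epsilon>0$.

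Fix a circuit $R$, an input $b$, an output $z$, and a computational-basis state $y$ of the other inputs. The induced channel from $b$ to $z$ acts affinely on Bloch vectors. Let $B^y$ be its $3\times3$ linear part, and define the \emph{signal}
\[
\sig_R(b\to z)=\min_y\ \bigl(\text{least singular value of }B^y\bigr).
\]
An untouched wire has signal $1$.

\begin{definition}[Witnessed circuits]\label{def:witnessed}
A \textbf{witness scheme} for a layout begins with an ordering $G_1,\dots,G_s$ of its gates that respects the wiring. Let $R_j$ be the circuit retained after removing $G_1,\dots,G_j$. For each $j$ and each pair of qubits in $\partial G_j$, the scheme labels the pair $(a,b)$ and names an output $z$ that, in $R_j$, is reached by $b$ and not by $a$. A circuit is \textbf{$L$-witnessed} if $\sig_{R_j}(b\to z)\ge L$ for all these choices.
\end{definition}

\noindent A layout has a witness scheme exactly when it has pairwise-distinct lightcones in the sense of~\cite{kw}. For two-qubit gates, this is good forward lightcone structure. The signal hypothesis of~\cite{kw} is the case $y=0$ of ours. Their theorem~\cite[Section~4.1]{kw} therefore learns $L$-witnessed two-qubit circuits over an $\epsilon$-spaced list $\mathcal G$ exactly, with constant success probability, using
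\begin{equation}\label{eq:kw}
O\bigl(|\mathcal G|\,nD\,L^{-2}\epsilon^{-4}\log(2|\mathcal G|nD)\bigr)
\end{equation}
queries. Requiring every $y$ only strengthens our lower bounds.

\begin{problem}[Learning and gate recovery]
The learner is given a layout, a witness scheme, a gate family, a number $L$, and query access to an $L$-witnessed circuit $C$. It must succeed with probability at least $2/3$.
\begin{enumerate}
\item \textbf{Learning} to error $\varepsilon$ means describing a channel within diamond distance $\varepsilon$ of $U_C$. It is \textbf{proper} if the description is a circuit with the given layout and gate family.
\item \textbf{Gate recovery} to error $\varepsilon$, for two-qubit gates, means returning for each gate $G$ a unitary within operator distance $\varepsilon$ of $(u_1\otimes u_2)G(u_3\otimes u_4)$, for some single-qubit unitaries $u_i$.
\end{enumerate}
\end{problem}

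\noindent Our lower bounds allow adaptive queries to $U_C$, $U_C^\dagger$, and their controlled versions, with unlimited quantum memory. Our upper bounds query only $U_C$.

For a Hermitian $A$ with $A^2=I$, put $\rot_A(\theta)=e^{-i\theta A/2}$. If $A'$ anticommutes with $A$, then
\begin{equation}\label{eq:conj}
\rot_A(\theta)^\dagger A'\,\rot_A(\theta)=\cos\theta\,A'+i\sin\theta\,AA'.
\end{equation}
We write $\ctrl_a(W)$ for $W$ controlled on qubit $a$, and $H,T$ for the Hadamard and $\pi/8$ gates. Most of our signals come from one calculation.

\begin{lemma}[Exchange gates]\label{lem:exchange}
Let $P,Q$ be distinct members of $\{X,Y,Z\}$. Apply $\rot_{P\otimes X}(\phi)\rot_{Q\otimes Y}(\psi)$ with the second input in a basis state. The Bloch matrix from the first input to the second output has singular values $|\sin\phi|,|\sin\psi|,|\sin\phi\sin\psi|$. The one to the first output has singular values $|\cos\phi|,|\cos\psi|,|\cos\phi\cos\psi|$, and the expectations of $P$ and $Q$ are multiplied by $\cos\psi$ and $\cos\phi$, respectively.
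\end{lemma}
\begin{proof}
The two rotations commute. Let $P'$ be the third Pauli. Pull back each output Pauli using~\eqref{eq:conj}, and drop terms with $X$ or $Y$ on the second qubit, which have zero expectation. Omitting tensor signs, what remains is
\[
\begin{array}{lll}
IX\mapsto\sin\psi\,QZ, & IY\mapsto-\sin\phi\,PZ, & IZ\mapsto\cos\phi\cos\psi\,IZ\pm\sin\phi\sin\psi\,P'I,\\
PI\mapsto\cos\psi\,PI, & QI\mapsto\cos\phi\,QI, & P'I\mapsto\cos\phi\cos\psi\,P'I\pm\sin\phi\sin\psi\,IZ.
\end{array}
\]
Replacing $Z$ on the second qubit by $\pm1$ gives the claims.
\end{proof}

The hard instances are search oracles $O_x=(I-2|x\rangle\langle x|)\otimes I$ with $x\in\{0,1\}^m$. The next two lemmas adapt~\cite{nie} and~\cite{bbbv}, and are proved in Appendix~\ref{app:search}.

\begin{lemma}[Shallow search oracles]\label{lem:oracle}
Let $m=2^{h+2}-2$ for an integer $h\ge0$. There are circuits $K_x$ over $\{\CZ,I,H,HTH\}$ that implement $O_x$ exactly, with $O(m)$ qubits and gates and depth $O(\log m)$. They share a layout and differ only in single-qubit gates. Every qubit meets a $\CZ$ gate.
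\end{lemma}

\begin{lemma}[Perturbed search]\label{lem:hybrid}
Let $m\ge2$ and $\delta\le1/8$. Suppose that unitaries $U_x$ satisfy $\norm{U_x-O_x\otimes V}\le\delta$ for all $x$, where the unitary $V$ does not depend on $x$. Learning this family to error $1/2$ takes at least $\frac13(\delta+2^{1-m/2})^{-1}$ queries.
\end{lemma}

\section{Continuous two-qubit gate families}\label{sec:continuous}

A witness makes a gate visible when all earlier gates are known exactly. However, a small change in an earlier gate can imitate what the witness sees. That change has a witness of its own, whose signal can be imitated by a still smaller change further back. This section arranges such cancellations exactly, gaining a factor $L$ for every three gates.

\subsection{A cancellation cascade}

Take a data qubit $a$ and ancillas $e_1,e_2,\dots$, and write $X_j,Y_j,Z_j$ for the Paulis on $e_j$. No ancilla is assumed to be initialized. With the convention $Z_0=I$, put
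\[
\bar X_j=Z_{j-1}X_j,\qquad \bar Y_j=Z_{j-1}Y_j.
\]
Let $\Gamma_j=\ctrl_{e_{j-1}}(Y_j)$, with the gate $\Gamma_1$ omitted, and define
\[
\Lambda_j(\phi)=\rot_{Y_jX_{j+1}}(\phi)\,\rot_{X_jY_{j+1}}(-\pi/2),\qquad N_j(\phi)=\Lambda_j(\phi)\Gamma_j.
\]
\emph{Stage $j$} is the following sequence of two-qubit gates:
\[
\Sigma_j(\phi,\beta)=\Lambda_j(\phi)\,\Gamma_j\,\rot_{Z_aX_j}(\beta).
\]
Stages will run in decreasing order of $j$, so that $\Lambda_j$ is the last gate on $e_{j+1}$.

\begin{lemma}[Witnesses for a stage]\label{lem:stage}
Suppose that the gates of $\Sigma_j(\phi,\beta)$ are consecutive in the gate order and that no later gate acts on $e_{j+1}$. Then output $e_{j+1}$ witnesses each of them with signal at least $|\sin\phi|$.
\end{lemma}
\begin{proof}
After the first gate, $e_j$ reaches this output and $a$ does not. After $\Gamma_j$, $e_j$ reaches it and $e_{j-1}$ does not. On a basis background, $\Gamma_j$ acts on $e_j$ as $I$ or $Y$. Both signals therefore equal $|\sin\phi|$ by Lemma~\ref{lem:exchange}. After $\Lambda_j$, the wire $e_{j+1}$ is untouched.
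\end{proof}

The next identity moves a rotation involving $a$ across a stage and shrinks its angle.

\begin{lemma}[One step]\label{lem:step}
Let $0<\phi<\pi/2$ and $0\le\alpha\le\pi/2$, and set $\alpha'=\arcsin(\sin\phi\sin\alpha)$. There are angles $\beta,\phi'$ with $\sin\phi'\ge\sin\phi\cos\alpha$ such that
\begin{equation}\label{eq:step}
\rot_{Z_a\bar X_j}(\alpha)\,\Sigma_j(\phi,\beta)=N_j(\phi')\,\rot_{Z_a\bar X_{j+1}}(\alpha').
\end{equation}
Moreover, $N_j(\theta)^\dagger\bar Y_jN_j(\theta)=\bar Y_{j+1}$ for every $\theta$.
\end{lemma}
\begin{proof}
By~\eqref{eq:conj}, pulling back through $\Lambda_j(\theta)$ sends $X_j$ to $\cos\theta\,X_j+\sin\theta\,Z_jX_{j+1}$ and $Y_j$ to $Z_jY_{j+1}$. Pulling back through $\Gamma_j$ multiplies each of $X_j,Z_j$ by $Z_{j-1}$, and fixes $Z_{j-1}$. This proves the last claim and gives
\begin{equation}\label{eq:pull}
N_j(\phi)^\dagger\bar X_jN_j(\phi)=\cos\phi\,X_j+\sin\phi\,\bar X_{j+1}.
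\end{equation}

Put $A_1=Z_aX_j$, $A_2=Z_a\bar X_{j+1}$, and $A_3=-iA_1A_2=-Y_jX_{j+1}$. These operators multiply like $X,Y,Z$, so they generate a copy of $\mathrm{SU}(2)$. By~\eqref{eq:pull},
\[
\rot_{Z_a\bar X_j}(\alpha)N_j(\phi)=N_j(\phi)\,g,\qquad g=\rot_{\cos\phi\,A_1+\sin\phi\,A_2}(\alpha).
\]
In the basis $A_1,A_2,A_3$, conjugation by $g$ is a rotation by $\alpha$ about $w=(\cos\phi,\sin\phi,0)$. With $w^\perp=(-\sin\phi,\cos\phi,0)$, the coordinates of $gA_1g^\dagger$ are
\[
\cos\phi\;w-\sin\phi\cos\alpha\;w^\perp-\sin\phi\sin\alpha\;(0,0,1).
\]
This unit vector equals $(\cos\alpha'\cos\chi,\cos\alpha'\sin\chi,-\sin\alpha')$ for some $\chi$. Taking its inner product with $w^\perp$ gives
\begin{equation}\label{eq:chi}
\cos\alpha'\sin(\phi-\chi)=\sin\phi\cos\alpha.
\end{equation}
Conjugation by $\rot_{A_3}(\chi)\rot_{A_2}(\alpha')$ sends $A_1$ to the same vector. Every element of $\mathrm{SU}(2)$ commuting with $A_1$ is a rotation $\rot_{A_1}$, so for some $\beta$,
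\[
g\,\rot_{A_1}(\beta)=\rot_{A_3}(\chi)\rot_{A_2}(\alpha').
\]
Finally, $A_3$ commutes with $\Gamma_j$ and with $X_jY_{j+1}$, whence $N_j(\phi)\rot_{A_3}(\chi)=N_j(\phi-\chi)$. This proves~\eqref{eq:step} with $\phi'=\phi-\chi$. The bound on $\sin\phi'$ follows from~\eqref{eq:chi} and $0<\cos\alpha'\le1$.
\end{proof}

\begin{corollary}[Cascade]\label{cor:cascade}
Let $0<\lambda<1$, $0\le\alpha\le\pi/2$, and let $t,r\ge1$ be integers. There are stages $\Sigma_j=\Sigma_j(\arcsin\lambda,\beta_j)$ and angles $\phi_j$ with $\sin\phi_j\ge\lambda\cos\alpha$ such that $V=N_t(\phi_t)\cdots N_{t+r-1}(\phi_{t+r-1})$ satisfies
\[
\norm{\rot_{Z_a\bar X_t}(\alpha)\,\Sigma_t\cdots\Sigma_{t+r-1}-V}\le\lambda^r,
\qquad V^\dagger\bar Y_tV=\bar Y_{t+r}.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:step} $r$ times. The successive angles are at most $\alpha$, which gives the bound on $\sin\phi_j$. The product equals $V\rot_{Z_a\bar X_{t+r}}(\theta)$ with $\theta=\arcsin(\lambda^r\sin\alpha)$. This last rotation is within $\theta/2\le\sin\theta\le\lambda^r$ of the identity.
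\end{proof}

\noindent The unitary $V$ does not act on $a$. It can also be implemented on the layout of the cascade, with a comparable signal. These two facts give the first lower bound.

\begin{theorem}[Gate recovery]\label{thm:recovery}
Let $0<L<1/2$ and let $r\ge1$ be an integer. There is a layout of $3r$ two-qubit gates on $r+2$ qubits on which gate recovery to error $1/5$, for $L$-witnessed circuits over $\mathcal U(4)$, takes at least $\frac13(2L)^{-r}$ queries.
\end{theorem}
\begin{proof}
Use Corollary~\ref{cor:cascade} with $t=1$, $\lambda=2L$, and $\alpha=\pi/3$. Consider the circuits
\[
C=\rot_{Z_aX_1}(\pi/3)\,\Sigma_1\cdots\Sigma_r,
\qquad
C'=\rot_{Z_aX_1}(0)\,\Sigma_1(\phi_1,0)\cdots\Sigma_r(\phi_r,0).
\]
They share a layout. Output $e_1$ witnesses the last gate, and Lemma~\ref{lem:stage} covers the others. Since $\sin\phi_j\ge L$, both circuits are $L$-witnessed under the same scheme. Also $U_{C'}=V$, so $\norm{U_C-U_{C'}}\le(2L)^r$.

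The last gate of $C'$ is the identity. The last gate of $C$ has normalized operator Schmidt coefficients $\sqrt3/2$ and $1/2$, so its distance from every product operator is at least $1/2$. Hence no answer of error $1/5$ is valid for both circuits. The learner's two final states must then have trace distance at least $1/3$. Replacing one query at a time shows that, after $q$ queries, this distance is at most $q(2L)^r$.
\end{proof}

\subsection{Hiding an arbitrary circuit}

The two circuits above have almost the same unitary, so they do not obstruct learning the channel. For that purpose we interleave two cascades. Their effects on the ancillas become nearly independent of the data, while an entangling phase between the data qubits survives.

\begin{proposition}[Two-qubit compilation]\label{prop:compile2}
Let $K$ be a depth-$d$ circuit of single-qubit gates and $s$ $\CZ$ gates, in which every qubit meets a $\CZ$ gate. Let $0<L<1$ and $r\ge1$. There is an $L$-witnessed circuit $C$ of two-qubit gates, with $(2r+1)s$ ancillas and depth at most $(6r+1)d$, such that
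\[
\norm{U_C-U_K\otimes V}\le2sL^r
\]
for a unitary $V$ on the ancillas. The layout, the witness scheme, and $V$ do not depend on the single-qubit gates of $K$.
\end{proposition}
\begin{proof}
We first replace one gate $\CZ_{ab}$, using ancillas $e_1,\dots,e_{2r+1}$. Write $\approx$ for equality up to $L^r$ in operator norm, and put $E=\rot_{Z_aX_1}(\pi/2)$. Corollary~\ref{cor:cascade}, with $\lambda=L$, $\alpha=\pi/2$, and $t=1$, gives a product $\Sigma$ of stages $1,\dots,r$ and an ancilla unitary $V_1$ with
\[
E\Sigma\approx V_1,\qquad V_1^\dagger\bar Y_1V_1=\bar Y_{r+1}.
\]
Apply the corollary again with $t=r+1$ and data qubit $b$, and conjugate every gate by $\operatorname{diag}(1,i)$ on each ancilla. This turns $\bar X_{r+1}$ into $\bar Y_{r+1}$ and leaves signals on basis backgrounds unchanged. We obtain a product $\Sigma'$ of conjugated stages $r+1,\dots,2r$ and an ancilla unitary $V_2$ with
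\[
\rot_{Z_b\bar Y_{r+1}}(\pi/2)\,\Sigma'\approx V_2.
\]

The gadget is the circuit $E\,\ctrl_b(-iZ_1)\,\Sigma\,\Sigma'$, which has $6r+1$ gates. By~\eqref{eq:conj}, $EZ_1E^\dagger=-Z_aY_1$. Checking both values of $b$ also gives $\ctrl_b(i\bar Y_j)=\rot_{\bar Y_j}(-\pi/2)\rot_{Z_b\bar Y_j}(\pi/2)$. Therefore
\begin{align*}
E\,\ctrl_b(-iZ_1)\,\Sigma\Sigma'
&=\CZ_{ab}\,\ctrl_b(i\bar Y_1)\,E\Sigma\,\Sigma'\\
&\approx\CZ_{ab}\,V_1\,\ctrl_b(i\bar Y_{r+1})\,\Sigma'\\
&\approx\CZ_{ab}\otimes V_1\,\rot_{\bar Y_{r+1}}(-\pi/2)\,V_2.
\end{align*}

The stages run in the order $2r,\dots,1$, so Lemma~\ref{lem:stage} witnesses their gates with signal at least $L$. Output $e_1$ witnesses the last two gates with signal $1$. Indeed, after $\ctrl_b(-iZ_1)$ the wire $b$ does not reach it, and $E$ acts unitarily on $e_1$ when $a$ is in a basis state. After $E$, the wire $e_1$ is untouched.

Now replace each $\CZ$ gate of $K$ by a gadget with fresh ancillas, and order the gates gadget by gadget. Each witness is an ancilla that no later gadget touches, so its reachability and signal are unchanged. The errors add, giving the stated bound, and any path crosses at most $d$ gadgets.

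It remains to absorb the single-qubit gates. If such a gate is followed by a gadget, merge it into the next two-qubit gate on its wire. That is the first gate of a stage, which enters no witness channel. Otherwise, merge it into the preceding two-qubit gate. It then acts on a data output and affects no witness.
\end{proof}

\begin{theorem}[Learning with continuous gates]\label{thm:continuous}
Let $0<L\le1/2$, let $p\ge1$ be an integer, and put $\ell=p\log_2(1/L)$. There is a two-qubit layout on $O(p\ell)$ qubits, of depth $O(p\log(2\ell))$, on which learning $L$-witnessed circuits over $\mathcal U(4)$ to error $1/2$ takes at least $L^{-p}/7$ queries. The learner need not be proper.
\end{theorem}
\begin{proof}
Take the least $m\ge2\ell$ allowed in Lemma~\ref{lem:oracle}. The circuits $K_x$ have $s=O(\ell)$ $\CZ$ gates and depth $O(\log(2\ell))$. Compile them with $r=cp$, where $c$ is an absolute integer constant. For large enough $c$, the error $\delta=2s\,2^{-c\ell}$ is at most $2^{-\ell}/8=L^p/8$ for all $\ell\ge1$. The compiled circuits share a layout, a witness scheme, and the unitary $V$. Since $2^{1-m/2}\le2L^p$, Lemma~\ref{lem:hybrid} gives the bound.
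\end{proof}

\noindent Taking $L=1/2$ shows that continuous gates can require $2^{\Omega(\sqrt n)}$ queries at depth $O(\sqrt n\log n)$, even with constant signal. We return to logarithmic depth in Corollary~\ref{cor:log}.

\section{Three-qubit gates}\label{sec:three}

With three outgoing wires, a witness can respond to two of them individually and still be blind to a joint observable of the pair. This permits exact cancellation, with no cascade and no small angles.

Define a fan-out, a splitter, and a merger by
\begin{align*}
\mathsf F_{aef}&=\ctrl_a(X_eX_f),\\
\mathsf S_{fg}&=\rot_{Y_fX_g}(\pi/4)\,\rot_{Z_fY_g}(\pi/4)\,\CZ_{fg},\\
\mathsf M_{ef}&=H_e\,\rot_{X_eZ_f}(\pi/4)\,\ctrl_e(X_f).
\end{align*}
The rotations in $\mathsf S$ commute with $X_fZ_g$, and the rotation in $\mathsf M$ commutes with $X_e$. Thus $\mathsf SX_f\mathsf S^\dagger=X_fZ_g$ and $\mathsf MX_eX_f\mathsf M^\dagger=Z_e$. Together they carry $X_eX_f$ to $Z_eZ_g$, so
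\begin{equation}\label{eq:block}
\CZ_{ae}\,\CZ_{ag}\,\mathsf M_{ef}\,\mathsf S_{fg}\,\mathsf F_{aef}=\mathsf M_{ef}\,\mathsf S_{fg}.
\end{equation}
Call the five gates on the left a \emph{block}. A block acts trivially on $a$, but each of its gates is witnessed by an ancilla.

\begin{lemma}[Witnesses for a block]\label{lem:block}
A block is $1/3$-witnessed under the following scheme. An entry $b\to z$ names the signalling wire and the witness.
\[
\begin{array}{l|ccccccc}
\text{gate}&\mathsf F&\mathsf F&\mathsf F&\mathsf S&\mathsf M&\CZ_{ag}&\CZ_{ae}\\
\text{pair}&a,e&a,f&e,f&f,g&e,f&a,g&a,e\\
\text{channel}&e\to f&f\to f&f\to g&g\to g&f\to f&g\to g&e\to e\\
\text{signal at least}&1/2&2^{-3/2}&1/2&1&1&1&1
\end{array}
\]
\end{lemma}
\begin{proof}
After $\mathsf F$, the wire $a$ does not reach output $f$, and $e$ does not reach output $g$. After $\mathsf S$, the wire $f$ does not reach output $g$, and $\CZ_{ag}$ acts unitarily on $g$ on a basis background. The last three channels are untouched wires. It remains to check the first three signals.

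By~\eqref{eq:conj}, pulling back through $\mathsf M$ gives
\begin{equation}\label{eq:merger}
X_f\mapsto\frac{X_f-Y_eZ_f}{\sqrt2},\qquad
Y_f\mapsto\frac{Z_eY_f+X_e}{\sqrt2},\qquad
Z_f\mapsto Z_eZ_f.
\end{equation}
When $g$ is in a basis state, the factor $\CZ_{fg}$ in $\mathsf S$ acts on $f$ as $I$ or $Z$, and Lemma~\ref{lem:exchange} describes the rest of $\mathsf S$.

For $e\to f$, both $f$ and $g$ start in basis states. Then $f$ enters $\mathsf M$ uncorrelated with $e$, with $\langle Y_f\rangle=0$ and $\langle Z_f\rangle=\pm2^{-1/2}$. By~\eqref{eq:merger}, the singular values are $1/2,2^{-1/2},2^{-1/2}$.

For $f\to f$, the channel is a composition. The splitter has least singular value $1/2$. With $e$ in a basis state, the merger has singular values $2^{-1/2},2^{-1/2},1$. The signal is at least $2^{-3/2}>1/3$.

For $f\to g$, the splitter has least singular value $1/2$, and $\CZ_{ag}$ acts unitarily on $g$.
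\end{proof}

Our gate list, with $u$ acting on the control of $\mathsf F$, is
\[
\mathcal G_*=\{\CZ,\mathsf S,\mathsf M\}\cup\{\mathsf Fu:\ u=I,\,H,\,HTH\}.
\]

\begin{lemma}\label{lem:spaced}
The list $\mathcal G_*$ is well-spaced.
\end{lemma}
\begin{proof}
Since the list is finite, it suffices to show that $d_\otimes\ne0$ for distinct members of equal arity. For a two-qubit gate, consider the Bloch matrix from the first input to the second output, with the second input in $|0\rangle$. Product unitaries after the gate preserve its singular values. These are $(0,0,0)$ for $\CZ$, $(2^{-1/2},2^{-1/2},1/2)$ for $\mathsf S$, and $(1,2^{-1/2},2^{-1/2})$ for $\mathsf M$.

For the three-qubit gates, split $v=uu'^\dagger$ into diagonal and off-diagonal parts $v_0+v_1$. Then
\[
(\mathsf Fu)(\mathsf Fu')^\dagger=v_0\otimes I\otimes I+v_1\otimes X\otimes X.
\]
Up to adjoints, $v$ is $H$, $HTH$, or $T^\dagger H$, so both parts are nonzero. The operator has Schmidt rank two across every bipartition.
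\end{proof}

\begin{proposition}[Three-qubit compilation]\label{prop:compile3}
Let $K$ be a circuit of $s$ gates from $\{\CZ,I,H,HTH\}$ with depth $d$. There is a $1/3$-witnessed circuit $C$ over $\mathcal G_*$, with at most $5s$ ancillas and depth at most $10d$, such that $U_C=U_K\otimes V$ exactly. The layout, the witness scheme, and $V$ depend only on the layout of $K$.
\end{proposition}
\begin{proof}
Replace a single-qubit gate $u$ on $a$ by a block whose first gate is $\mathsf Fu$. By~\eqref{eq:block}, it implements $u\otimes\mathsf{MS}$. Changing the first gate changes no retained circuit, so Lemma~\ref{lem:block} applies.

Replace $\CZ_{ab}$ by a block on $(b,e,f',g')$ followed by a block on $(a,e,f,g)$, and exchange the last gate of the first block with the first gate of the second. In time order, the gates are
\[
\mathsf F_{bef'},\ \mathsf S_{f'g'},\ \mathsf M_{ef'},\ \CZ_{bg'},\quad
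\mathsf F_{aef},\ \CZ_{be},\quad
\mathsf S_{fg},\ \mathsf M_{ef},\ \CZ_{ag},\ \CZ_{ae}.
\]
As $Z_e$ anticommutes with $X_eX_f$, we have $\CZ_{be}\mathsf F_{aef}=\CZ_{ab}\mathsf F_{aef}\CZ_{be}$. The gate $\CZ_{ab}$ commutes with all ten gates. By~\eqref{eq:block}, the gadget implements $\CZ_{ab}\otimes\mathsf M_{ef}\mathsf S_{fg}\mathsf M_{ef'}\mathsf S_{f'g'}$.

The first four gates keep their witnesses $f'$ and $g'$, which are not touched again. For $\mathsf F_{aef}$, the inserted gate $\CZ_{be}$ acts on $e$ as $I$ or $Z$ on a basis background. It creates no path from $a$ to $f$ or from $e$ to $g$, so the three witnesses keep their signals. The gate $\CZ_{be}$ itself is witnessed by the channel $e\to f$ of Lemma~\ref{lem:block}, since $b$ does not subsequently reach $f$. The last four gates are unaffected.

Use fresh ancillas for each gate of $K$, and order the gates gadget by gadget. Later gadgets do not touch earlier witnesses, which completes the proof.
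\end{proof}

\begin{theorem}[Learning with three-qubit gates]\label{thm:three}
For all large $n$, there is an $n$-qubit layout of two- and three-qubit gates, with depth $O(\log n)$ and pairwise-distinct lightcones, on which learning $1/3$-witnessed circuits over the well-spaced list $\mathcal G_*$ to error $1/2$ takes $2^{\Omega(n)}$ queries. For any fixed $c>0$, a layout of depth at most $c\log n$ forces $2^{n^{\Omega(1)}}$ queries. The learner need not be proper.
\end{theorem}
\begin{proof}
Compile the circuits $K_x$ by Proposition~\ref{prop:compile3}. The result has $O(m)$ qubits and depth $O(\log m)$, and Lemma~\ref{lem:hybrid} with $\delta=0$ requires $2^{m/2}/6$ queries. Choose $m$ to be a small multiple of $n$ for the first claim and a small power of $n$ for the second. Leave unused qubits idle.
\end{proof}

\noindent A single block shows why local inversion fails. If the true first gate is $\mathsf Fu$ and the trial gate is $\mathsf Fu'$, the corrected circuit is $(uu'^\dagger\otimes\mathsf{MS})\mathsf F^\dagger$. Its ancilla outputs do not depend on $u'$. All three candidates therefore pass every test at the witnesses, although the wrong ones leave a residual gate that factors across no bipartition.

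\section{Upper bounds for two-qubit gates}\label{sec:upper}

For two-qubit gates, a witness has no such blind direction. This limits how fast errors can grow, and shows that the cascade of Section~\ref{sec:continuous} is essentially the worst case. Below, $P$ ranges over $\{X,Y,Z\}$, and $\mathcal M_a$ is the space of Hermitian operators acting only on $a$. Distances $\dist$ are taken in $\norm{\cdot}_2$.

\begin{lemma}[Witnesses detect every direction]\label{lem:detect}
Suppose that $\sig_R(b\to z)\ge L$ and that $a$ does not reach $z$ in $R$. Every Hermitian $A$ on $\{a,b\}$ satisfies
\begin{equation}\label{eq:detect}
\sum_P\norm{[RAR^\dagger,P_z]}_2^2\ge8L^2\dist(A,\mathcal M_a)^2.
\end{equation}
\end{lemma}
\begin{proof}
The operator $J_P=R^\dagger P_zR$ acts trivially on $a$. Expand it as $\sum_QQ_b\otimes J_{PQ}$ over $Q\in\{I,X,Y,Z\}$, so that $B^y_{PQ}=\langle y|J_{PQ}|y\rangle$ for $Q\ne I$. Keeping only diagonal entries, we find for every unit vector $w\in\mathbb R^3$ that
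\begin{equation}\label{eq:diag}
\sum_P\Bigl\lVert\sum_{Q\ne I}w_QJ_{PQ}\Bigr\rVert_2^2\ge\mathbb E_y|B^yw|^2\ge L^2.
\end{equation}
Write $A=\sum_\mu\mu_a\otimes(c_\mu I+v_\mu\cdot\sigma_b)$, where $\mu$ ranges over $\{I,X,Y,Z\}$ and $\sigma=(X,Y,Z)$. Then $\dist(A,\mathcal M_a)^2=\sum_\mu|v_\mu|^2$ and $\norm{[A,J_P]}_2^2=\sum_\mu\norm{[v_\mu\cdot\sigma_b,J_P]}_2^2$. For $v\ne0$, the Pauli commutation relations give
\[
\norm{[v\cdot\sigma_b,J_P]}_2^2=4|v|^2\sum_w\Bigl\lVert\sum_{Q\ne I}w_QJ_{PQ}\Bigr\rVert_2^2,
\]
where $w$ runs over an orthonormal basis of $v^\perp$. Sum over $P$ and apply~\eqref{eq:diag}.
\end{proof}

We also need a form of~\cite[Lemma~6.5]{fgz}, as quoted in~\cite{kw}, with linear rather than square-root dependence. A proof appears in Appendix~\ref{app:product}.

\begin{lemma}[Distance to product gates]\label{lem:product}
Every unitary $W$ on $\{a,b\}$ is within operator distance $O\bigl(\max_P\dist(W^\dagger P_aW,\mathcal M_a)\bigr)$ of a product unitary.
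\end{lemma}

\begin{corollary}[Approximate factorization]\label{cor:factor}
Suppose that $R$ satisfies~\eqref{eq:detect} and that $a$ does not reach $z$ in $R'$. Let $W=W_{ab}\otimes W_{\mathrm{rest}}$ be unitary, with $\norm{R-R'W}_2\le\delta$. Then $W_{ab}$ is within operator distance $\kappa\delta/L$ of a product unitary, where $\kappa$ is an absolute constant.
\end{corollary}
\begin{proof}
For a Pauli $Q$, put $A=W_{ab}^\dagger Q_aW_{ab}$. Then $RAR^\dagger$ is within $2\delta$, in $\norm{\cdot}_2$, of $R'Q_aR'^\dagger$, which commutes with every $P_z$. Each commutator in~\eqref{eq:detect} therefore has norm at most $4\delta$, and $\dist(A,\mathcal M_a)\le\sqrt6\,\delta/L$. Apply Lemma~\ref{lem:product}.
\end{proof}

\subsection{Continuous gates}

Put $d_2(U,U')=\min_\varphi\norm{U-e^{i\varphi}U'}_2$. One query prepares one copy of the Choi state of $U$. If $F$ is the squared overlap of two Choi states, then $d_2^2=2(1-\sqrt F)$, so
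\begin{equation}\label{eq:fidelity}
1-F\le d_2^2\le2(1-F).
\end{equation}
By Huang, Kueng, and Preskill~\cite{hkp}, $O(\xi^{-2}\log(2N))$ copies of a state suffice to estimate its squared overlaps with $N$ given pure states, all to error $\xi$, with probability at least $2/3$.

\begin{theorem}[Upper bound]\label{thm:upper}
On any $n$-qubit layout of two-qubit gates with depth $D$, $L$-witnessed circuits over $\mathcal U(4)$ admit proper learning and gate recovery to error $\varepsilon\in(0,1)$ with $(n/L)^{O(D)}\mathrm{poly}(1/\varepsilon)$ nonadaptive queries.
\end{theorem}
\begin{proof}
Let $C$ be $L$-witnessed, and let $C'$ be any circuit on the same layout with $d_2(U_C,U_{C'})\le\delta$. Put $\delta_i=(1+\kappa n/L)^i\delta$. We first show that $C'$ recovers the gates to error $\delta_D$ and that $d_\diamond(U_C,U_{C'})\le2(n+1)\delta_D$.

Group the gates into $D$ layers with disjoint supports, and write $U_C=U_D\cdots U_1$ and $\hat R_i=U_D\cdots U_{i+1}$. Use primes for $C'$. If $G_j$ lies in layer $i$ and $A$ acts on $\partial G_j$, then $\hat R_iA\hat R_i^\dagger=R_jAR_j^\dagger$, because on both sides all gates cancel except those reachable from $G_j$. Hence $\hat R_i$ satisfies~\eqref{eq:detect} for the witness of $G_j$.

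We construct products $\Pi_i$ of single-qubit unitaries with $\norm{\hat R_i-\hat R_i'\Pi_i}_2\le\delta_i$. Take $\Pi_0$ to be the optimal phase. Given $\Pi_{i-1}$, put $W=U_i'\Pi_{i-1}U_i^\dagger$, so that $\norm{\hat R_i-\hat R_i'W}_2\le\delta_{i-1}$. This $W$ is a tensor product of single-qubit unitaries and one factor $G'(u\otimes v)G^\dagger$ for each gate $G$ in layer $i$. By Corollary~\ref{cor:factor}, each such factor is within $\kappa\delta_{i-1}/L\le\delta_D$ of a product unitary, which is the claim about gate recovery. Replacing the factors by these products defines $\Pi_i$, with
\[
\norm{U_i'\Pi_{i-1}-\Pi_iU_i}=\norm{W-\Pi_i}\le\kappa n\delta_{i-1}/L=\delta_i-\delta_{i-1}.
\]
This completes the induction. Telescoping gives $\norm{U_{C'}\Pi_0-\Pi_DU_C}\le\delta_D$.

Since $\norm{I-\Pi_D}_2\le\delta_D$, the normalized trace of $\Pi_D$ has modulus at least $1-\delta_D^2/2$. The same holds for each of its single-qubit factors, which is therefore within operator distance $\delta_D$ of a phase. Thus $\Pi_D$ is within $n\delta_D$ of a phase, and the diamond bound follows.

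Now choose $\delta$ so that $2(n+1)\delta_D=\varepsilon$. As in~\cite{zhao}, restrict each of the $s\le nD$ gates to a $\delta/(2s)$-net of $\mathcal U(4)$. This gives $(s/\delta)^{O(s)}$ candidates, one of which has $1-F\le\delta^2/4$. Estimate all overlaps to error $\delta^2/8$ and return the candidate with the largest estimate. It has $1-F\le\delta^2/2$, hence $d_2\le\delta$ by~\eqref{eq:fidelity}. The query count is $O(\delta^{-4}s\log(s/\delta))$.
\end{proof}

\begin{corollary}[Logarithmic depth]\label{cor:log}
Fix $c,c'>0$. Consider $n^{-c'}$-witnessed circuits over $\mathcal U(4)$ on $n$ qubits, of depth at most $c\log n$. On the hardest layout, gate recovery to error $1/5$ takes $n^{\Theta(\log n)}$ queries. Learning to error $1/2$, proper or not, takes between $n^{\Omega(\log n/\log\log n)}$ and $n^{O(\log n)}$ queries.
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, use Theorem~\ref{thm:recovery} with $r=\lfloor(c\log n)/3\rfloor$, and Theorem~\ref{thm:continuous} with $p$ a small multiple of $\log n/\log\log n$. These layouts use $O(\log^3n)$ qubits, and the others stay idle.
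\end{proof}

\subsection{Backward and alternating removal}

In a \emph{two-sided} scheme for a two-qubit layout, each $G_j$ may be a front or a back gate of the circuit $R_{j-1}$ that remains. Front gates are witnessed as before. A back gate on $\{a,b\}$ is witnessed by an input $z$ that does not reach output $a$ in $R_j$ and has $\sig_{R_j}(z\to b)\ge L$. The layouts with such a scheme are those with good lightcone structure in the sense of~\cite{kw}.

\begin{proposition}[Two-sided learning]\label{prop:backward}
Let $\mathcal G$ be a two-qubit list such that both $\mathcal G$ and $\{G^\dagger:G\in\mathcal G\}$ are $\epsilon$-spaced. Circuits of $s$ gates from $\mathcal G$ that are $L$-witnessed under a given two-sided scheme can be learned exactly and properly with $O(s\log(2|\mathcal G|)/(\epsilon L)^4)$ queries to $U_C$.
\end{proposition}
\begin{proof}
We first check that $R_j^\dagger$ satisfies~\eqref{eq:detect} at a back witness. Since $R_jP_zR_j^\dagger$ acts trivially on $a$, the expansion in Lemma~\ref{lem:detect} reduces the claim to $A=v\cdot\sigma_b$. Write $R_j^\dagger AR_j=\sum_QQ_z\otimes J_Q$. The left side of~\eqref{eq:detect} is then
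\[
8\sum_{Q\ne I}\norm{J_Q}_2^2\ge8\,\mathbb E_y|(B^y)^{\mathsf T}v|^2\ge8L^2|v|^2.
\]

Let $C\ne C'$ satisfy the promise, and let $G_j\ne G_j'$ be their first disagreement in the order of the scheme. Removing the common gates preserves $d_2$. For a front gate, apply Corollary~\ref{cor:factor} to $R_j,R_j'$, with $W_{ab}=G_j'G_j^\dagger$ up to phase. For a back gate, apply it to the adjoint circuits. In either case $\epsilon\le2\kappa\,d_2(U_C,U_{C'})/L$. By~\eqref{eq:fidelity}, distinct candidates have $1-F=\Omega(\epsilon^2L^2)$. There are at most $|\mathcal G|^s$ candidates, and estimating their overlaps to a third of this gap identifies $C$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Both restrictions on the gate family in the guarantee~\eqref{eq:kw} are needed, and they prevent different failures. Without spacing, two-qubit gates remain identifiable, but errors can grow by a factor of order $1/L$ every three layers. A polynomial bound for continuous gates must therefore use more than the signals at the witnesses, however carefully it controls errors. With three-qubit gates, the witnesses can miss an incorrect gate altogether. Pairwise-distinct lightcones and single-qubit signals then leave logarithmic-depth circuits exponentially hard. This suggests that a useful hypothesis for larger gates should concern joint observables of several outgoing wires.

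We have not closed the factor $\log\log n$ in the exponent for learning with continuous gates. It arises because every layer of the search circuit receives its own cascade. Our upper bounds also search over exponentially many candidates, so a time-efficient version of Proposition~\ref{prop:backward} is not established. Finally, our circuits provide signals at the witnesses, as~\cite{kw} requires, but not between every connected input and output. Whether that stronger promise gives polynomial query complexity in the worst case remains open.

\appendix

\section{Proofs for the search oracles}\label{app:search}

We include the recursion of Nie, Zi, and Sun~\cite{nie} to make the finite gate set explicit.

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
We build a reversible circuit $A_h$ on a string $y$ of $4(2^h-1)$ bits and two further bits $u,v$. If $u=v=0$ initially, the final value of $v$ will be the AND of $y$. Let $A_0$ flip $v$. For $A_{h+1}$, split $y$ into four bits $y_1,\dots,y_4$ and two equal halves, and do the following.
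\begin{enumerate}
\item Add $y_1y_2y_3y_4$ to $u$ modulo $2$, and then flip $y_1,\dots,y_4$.
\item Run $A_h$ on both halves in parallel, using $(y_1,y_2)$ and $(y_3,y_4)$ as their further bits.
\item Add $uy_2y_4$ to $v$ modulo $2$.
\end{enumerate}
If the four bits were not all $1$, then $u$ and $v$ stay $0$. Otherwise the recursive calls receive zeroed bits, and the result is correct by induction. The size is $O(2^h)$ and the depth is $O(h+1)$.

Let $f(y,u,v)$ be the final value of $v$ on a general input. With one more qubit $w$, the circuit $\Phi=A_h^\dagger\,\CZ_{wv}\,A_h$ applies the phase $(-1)^{wf}$. Let $\Theta$ flip $w$ exactly when $u=v=0$. For either value of $w$, the circuit $\Theta\Phi\Theta\Phi$ applies $-1$ exactly when $(y,u,v)=(1\cdots1,0,0)$. This string has $m$ bits. Conjugating by $X$ gates changes it to any desired $x$.

Each NOT gate above has at most four controls. It can be implemented by a bounded number of gates with at most two controls, using at most two private borrowed qubits~\cite[Lemma~7.2]{barenco}. These qubits are restored whatever their state. The Toffoli gate has an exact circuit over $\{\CZ,H,T\}$~\cite{nc}, and $T=H(HTH)H$. Finally, implement each optional $X$ by four gates $HTH$, or by four identity gates when it is absent. The layout is then independent of $x$, and every qubit used meets a $\CZ$ gate.
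\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
For $x\ne x'$, the unitary $O_xO_{x'}$ has both eigenvalues $\pm1$, so $d_\diamond(O_x,O_{x'})=2$. Hence $d_\diamond(U_x,U_{x'})\ge2-4\delta>1$, and a successful output determines $x$.

Purify a $q$-query learner and run it with the oracle $I\otimes V$. Let $\psi^t$ be its state before query $t$ and $\psi$ its final state. Let $\psi_x$ be the final state with oracle $U_x$, and let $\Pi_x$ project the search register onto $|x\rangle$. Replacing one query at a time gives
\[
\norm{\psi_x-\psi}\le\sum_{t=1}^q\bigl(\delta+2\norm{\Pi_x\psi^t}\bigr),
\]
also for inverse and controlled queries. Since $\sum_x\norm{\Pi_x\psi^t}^2=1$, Cauchy--Schwarz bounds the average of the right side over $x$ by $q(\delta+2^{1-m/2})$. The state $\psi$ identifies a uniform $x$ with probability at most $2^{-m}$. Outcome probabilities for two unit vectors differ by at most their distance. Therefore $2/3\le2^{-m}+q(\delta+2^{1-m/2})$, and $2^{-m}\le1/4$ gives the claim.
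\end{proof}

\section{Distance to product gates}\label{app:product}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Put $\Delta(W)^2=\sum_P\dist(W^\dagger P_aW,\mathcal M_a)^2$. The function $\Delta$ is continuous and unchanged when $W$ is multiplied on the right by a product unitary. If $\Delta(W)=0$, conjugation by $W$ is an automorphism of the operator algebra of $a$. It is then implemented by a unitary on $a$, and so $W$ is a product.

The product unitaries form a compact subgroup of $\mathcal U(4)$. The orthogonal complement of its Lie algebra is spanned by the nine Paulis of weight two. By the inverse function theorem, every $W$ in a small neighborhood of the subgroup can be written as $e^{iA}(u\otimes v)$, where $A$ is a small real combination of these nine Paulis. Each $[A,P_a]$ has weight two and is orthogonal to the operators on $a$. Moreover, $\sum_P\norm{[A,P_a]}_2^2=8\norm{A}_2^2$. Thus
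\[
\Delta(W)=\sqrt8\,\norm{A}_2+O(\norm{A}_2^2),
\qquad
\norm{W-u\otimes v}\le\norm{A}\le2\norm{A}_2.
\]
This proves the bound on a sufficiently small open neighborhood. On its compact complement, $\Delta$ is bounded below by a positive constant, while the distance to a product unitary is at most $2$.
\end{proof}

\end{document}
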